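\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\NPPP}{\mathsf{NP}^{\mathsf{PP}}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\RE}{\mathsf{RE}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\succR}{\mathsf{succ}\text{-}\exists\R}
\newcommand{\Sat}{\textnormal{\textsc{Sat}}}
\newcommand{\Fin}{\textnormal{\textsc{FinSat}}}
\newcommand{\bit}{\mathit{bit}}
\DeclareMathOperator{\conv}{conv}

\title{Worlds, Degrees, and Ranges: an Unconditional Increase of Complexity
in Pearl's Causal Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

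\begin{document}
\maketitle

\begin{abstract}
D\"orfler, van der Zander, Bl\"aser, and Li\'skiewicz proved that satisfiability
of linear formulas with summation is $\NPPP$-, $\PSPACE$-, and $\NEXP$-complete
on the three layers of Pearl's Causal Hierarchy, when the range of the variables
is fixed. We extend their theorem to a complete classification by the degree of
the formula and by the number of hypothetical worlds in an event that depend on
summation variables, both for given and for unspecified finite ranges.

The $\NPPP$ and $\PSPACE$ bounds need no restriction on the range, and they
extend to counterfactual events with no such world and with one, respectively.
With two such worlds and an unspecified range, a single linear equation is
undecidable. This separates counterfactual from interventional satisfiability
without any complexity assumption. On a natural fragment we separate all three
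layers unconditionally. For given ranges, the $\NEXP$ bound extends to all
quadratic formulas, while cubic formulas are $\succR$-complete.
\end{abstract}

\section{Introduction}

Pearl's Causal Hierarchy (PCH) sorts the questions one can put to a Structural
Causal Model (SCM) into three layers \cite{Pearl,BCII}. A \emph{probabilistic}
term such as $\PP(X{=}x\wedge Y{=}y)$ records how often a treatment and an
outcome are seen together. An \emph{interventional} term $\PP([X{=}x]Y{=}y)$
refers to a world in which the treatment is imposed. A \emph{counterfactual}
term may combine several worlds. For instance,
$\PP([X{=}1]Y{=}1\wedge X{=}0\wedge Y{=}0)$ is the share of patients who went
untreated and died, but would have survived under treatment. Causal assumptions
are written as constraints on such terms, often with a summation operator. Thus
\begin{equation}\label{eq:excl}
\textstyle\sum_{x,z,z',y}\PP\bigl([X{=}x,Z{=}z]\,Y{=}y\;\wedge\;[X{=}x,Z{=}z']\,Y{\ne}y\bigr)=0
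\end{equation}
says that $Z$ acts on $Y$ only through $X$. The \emph{satisfiability} problem
asks whether a collection of constraints has a model.

D\"orfler et al.\ \cite{DZBL} showed that for linear constraints with summation
this problem is complete for $\NPPP$, $\PSPACE$, and $\NEXP$ on the three layers.
Their theorem leaves three questions. First, it fixes the range of the variables,
although a statement like (\ref{eq:excl}) makes sense for every range. What
happens without this hypothesis? Second, the increase is strict only if the three
classes differ. Can an increase be proved outright? Third, how far beyond the
three linear languages do the upper bounds reach? We address all three.

\paragraph{Related Work.}
Without summation, satisfiability is $\mathsf{NP}$-complete for linear and
$\exists\R$-complete for polynomial formulas on every layer \cite{FHM,MII}. With
summation, a fixed range, and polynomials of unrestricted degree, it is complete
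for the succinct class $\succR$, again on every layer \cite{ZBL,BDLZ24,DZBL,IIM}.
The hardness proofs take sums of squares of quadratic polynomials, so they say
nothing about degrees two and three. Later work prescribes the causal diagram or
the size of the model \cite{BDLZ25}, or studies the parameterized complexity of
formulas without summation \cite{GGW}.

For unrestricted ranges, Ibeling, Icard, and Moss\'e \cite{IIM} derive
undecidability of a polynomial language with free variables from Li's theorem on
conditional independence \cite{Li}. Sums of squares turn their formulas into
closed ones of degree four. That argument already applies to the probabilistic
layer, so it does not distinguish the layers. To our knowledge, the linear
languages with summation have not been classified over unrestricted ranges.

\paragraph{Our Contribution.}
Call an intervention \emph{open} if it contains a summation variable. The
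\emph{width} of a formula is the largest number of distinct open interventions
inside one probability. Probabilistic formulas have width $0$, interventional
formulas have width at most $1$, and (\ref{eq:excl}) has width $2$. For formulas
of degree at most $d$ and width at most $w$, let $\Sat_{d,w}$ be satisfiability
over a range whose size $c$ is given in binary. Let $\Fin_{d,w}$ be satisfiability
over some finite range.

\begin{theorem}\label{thm:main}
For all $d\in\{1,2,\dots,\infty\}$ and $w\in\{0,1,\dots,\infty\}$, the problems
$\Sat_{d,w}$ and $\Fin_{d,w}$ are complete for the classes in
Table~\ref{tab}. The lower bounds for $\Sat_{d,w}$ hold for every fixed $c\ge2$.
The lower bounds in the first three rows hold for basic probabilistic,
interventional, and counterfactual formulas, respectively. Those in the last two
rows hold for probabilistic formulas.
\end{theorem}

\begin{table}[ht]
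\centering\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c||c|c|c|}\hline
Degree & Width & Given range & Some finite range & Theorem\\\hline\hline
$1$ & $0$ & $\NPPP$ & $\NPPP$ & \ref{thm:w0}\\
$1$ & $1$ & $\PSPACE$ & $\PSPACE$ & \ref{thm:w1}\\
$1$ & $\ge2$ & $\NEXP$ & $\RE$ & \ref{thm:w2}\\\hline
$2$ & any & $\NEXP$ & $\RE$ & \ref{thm:poly}\\
$\ge3$ & any & $\succR$ & $\RE$ & \ref{thm:poly}\\\hline
\end{tabular}
\caption{Completeness results. $\RE$ is the class of recursively enumerable sets.
The theorems of \cite{DZBL} concern a fixed range. They give the first three rows
for the three PCH languages, and the last row for $d=\infty$.}\label{tab}
\end{table}

\begin{itemize}
\item Over unspecified ranges, linear counterfactual satisfiability is
\emph{provably} harder than its interventional counterpart. For systems that
forbid conjunctions of two literals, as (\ref{eq:excl}) does, all three layers are
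provably distinct: they are in $\NL$, $\PSPACE$-complete, and undecidable
(Theorem~\ref{thm:pair}).
\item Pearl's standard counterfactuals combine one hypothetical world with
factual evidence, so they have width at most $1$. For them the upper bound drops
from $\NEXP$ to $\PSPACE$, which is new even for binary variables.
\item The $\NEXP$ bound holds up to degree two, and no further unless
$\NEXP=\succR$.
\end{itemize}

\paragraph{Structure of the Paper.}
Sec.~\ref{sec:prel} fixes the definitions. Linear languages are treated in
Sec.~\ref{sec:lin} and polynomial ones in Sec.~\ref{sec:poly}. Where the main text
gives a proof idea, the full proof is in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prel}

\subsection{The Languages and their Models}

We use the languages of \cite{DZBL}. All random variables share a range
$[c]=\{0,\dots,c-1\}$ with $c\ge2$. An \emph{atom} is $X{=}v$, where $v$ is a
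constant or a summation variable, called a \emph{dummy}. A \emph{literal} is an
atom or its negation. An \emph{intervention} is a possibly empty list of atoms on
distinct variables. It is \emph{open} if it contains a dummy and \emph{closed}
otherwise. The events of $\cL_1$ are the Boolean combinations $\delta$ of atoms.
Those of $\cL_2$ have the form $[\alpha]\delta$ for an intervention $\alpha$.
Those of $\cL_3$ are Boolean combinations of events of $\cL_2$.

Terms are built from \emph{primitives} $\PP(\psi)$ by addition, multiplication,
and the operator $\sum_z$, which sums over $z\in[c]$. We also allow multiples $at$
by integers $a$ in binary, and write $a$ for $a\PP(\top)$. A primitive has
\emph{degree} $1$. Multiplication of terms adds degrees, and the other operations
take the maximum degree of their arguments. A formula is a Boolean combination of
inequalities $t\le t'$ in which every dummy is bound. It is \emph{linear} if its
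terms have degree $1$, and \emph{basic} if they have the form
$\sum_{z_1}\cdots\sum_{z_r}\PP(\psi)$. Note that $0=\PP(\bot)$ has this form.
Conditional probabilities are not primitives.

As in \cite{DZBL}, SCMs are recursive and the exogenous distribution is arbitrary.
Endogenous variables that do not occur in the formula can be substituted away.
Let $X_1\prec\dots\prec X_n$ be the causal order of the others. Fixing the
exogenous variables yields a \emph{unit} $F=(F_1,\dots,F_n)$ with
$F_i\colon[c]^{i-1}\to[c]$. An SCM thus amounts to an order together with a
distribution on the units for that order. The \emph{outcome} $F(\alpha)$ of a
closed intervention is the unique $x\in[c]^n$ that agrees with $\alpha$ and has
$x_i=F_i(x_{<i})$ whenever $\alpha$ does not set $X_i$. The unit satisfies
$[\alpha]\delta$ if $F(\alpha)$ satisfies $\delta$, and $\PP(\psi)$ is the
probability of the units that satisfy $\psi$.

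To \emph{forbid} an event $\psi$ with dummies $z$ means to impose the basic equation
$\sum_z\PP(\psi)=0$. The following is immediate from the definitions.

\begin{fact}\label{fact}
(a) If $\alpha'$ extends $\alpha$ by setting further variables to their values in
$F(\alpha)$, then $F(\alpha')=F(\alpha)$.
(b) The value $F(\alpha)_i$ does not depend on what $\alpha$ does to the variables
after $X_i$.
(c) A system of forbidden events is satisfiable over $[c]$ iff a single unit
falsifies all of them for all values of the dummies.
\end{fact}

\subsection{The Satisfiability Problems and Complexity Classes}

A size $c\ge2$ is \emph{admissible} for $\varphi$ if it exceeds all constants in
the atoms of $\varphi$. The problem $\Sat_{d,w}$ asks, for $\varphi$ of degree at
most $d$ and width at most $w$ and an admissible $c$ in binary, whether $\varphi$
has a model over $[c]$. The problem $\Fin_{d,w}$ asks whether this holds for some
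admissible $c$. Completeness refers to polynomial-time many-one reductions, and
for $\RE$ to computable ones.

We use two facts about $\succR$. It is the class of problems solved by
nondeterministic real RAMs in exponential time \cite[Lemma~2]{BDLZ24}. Moreover,
the following problem is complete for it \cite[Lemma~6.4]{ZBL}: given Boolean
circuits $C_0,\dots,C_6\colon\{0,1\}^M\to\{0,1\}^N$, are there reals
$x_i\in[-\frac18,\frac18]$, $i\in\{0,1\}^N$, such that for all $j\in\{0,1\}^M$
\begin{equation}\label{eq:etr}
x_{C_0(j)}=\tfrac18,\qquad x_{C_1(j)}+x_{C_2(j)}=x_{C_3(j)},\qquad
x_{C_4(j)}\,x_{C_5(j)}=x_{C_6(j)}\,?
\end{equation}

\section{The Increasing Complexity of Linear Languages over Arbitrary Ranges}
\label{sec:lin}

A linear formula can constrain the size of the range. For example, the equations
$\PP(X_{i+1}{=}0)=2\PP(X_i{=}0)$ for $0\le i<n$, $\PP(X_n{=}0)=1$, and
$\sum_z\PP(X_0{=}0)=1$ are satisfiable exactly for $c=2^n$. Our algorithms must
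therefore handle exponentially large ranges.

For lower bounds, call a reduction \emph{range-free} if the formula it produces is
satisfiable for every $c\ge2$ on yes-instances and for no $c$ on no-instances.
Such a reduction proves hardness for each fixed range and for unspecified ranges
at once.

\subsection{The Probabilistic Level and Width Zero}

We begin with a range-free version of the reduction in \cite{DZBL}. Take fresh
variables $O,I$ and forbid $\neg(O{=}0\wedge I{=}1)$. The atoms $O{=}z$ and $I{=}z$
then test whether the dummy $z$ is $0$ or $1$. For a tuple $z$, put
$\bit(z)=\bigwedge_l(O{=}z_l\vee I{=}z_l)$.

\begin{lemma}\label{lem:nppp}
Satisfiability of basic $\cL_1$ formulas is $\NPPP$-hard by a range-free reduction.
\end{lemma}
\begin{proof}
It is $\NPPP$-complete to decide, for a Boolean formula $\theta(x,y)$, whether some
$x$ makes $\theta$ true for at least half of all $y$ \cite{LGM}. Obtain $\theta'$
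by replacing $x_i$ with $X_i{=}1$ and $y_i$ with $I{=}y_i$, and require
\[
\textstyle\sum_y\PP(\bit(y)\wedge\theta')\ge\sum_y\PP(\bit(y)\wedge\neg\theta').
\]
The difference of the two sides is the expectation, over $x$, of the number of
satisfying $y$ minus the number of falsifying $y$. It can be made nonnegative iff
it is nonnegative for a single $x$.
\end{proof}

\begin{theorem}\label{thm:w0}
$\Sat_{1,0}$ and $\Fin_{1,0}$ are $\NPPP$-complete.
\end{theorem}
\begin{proof}[Proof idea]
At width $0$, a unit matters only through its outcomes under polynomially many
closed interventions. We guess these outcomes for polynomially many units,
evaluate the sums with a counting oracle, and solve a linear program.
Theorem~\ref{thm:w1} bounds the range that has to be tried. See
Appendix~\ref{app:lin}.
\end{proof}

\subsection{The Interventional Level and Width One}

A \emph{pair system} is a system of forbidden events, each a conjunction of at
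most two literals. The events have the form $\ell\wedge\ell'$ in $\cL_1$,
$[\alpha](\ell\wedge\ell')$ in $\cL_2$, and $[\alpha]\ell\wedge[\alpha']\ell'$ in
$\cL_3$. The next lemma adapts the QBF reduction of \cite{DZBL}, including its
gadget for the causal order, to this fragment and to all ranges.

\begin{lemma}\label{lem:qbf}
Satisfiability of pair systems in $\cL_2$ is $\PSPACE$-hard by a range-free
logspace reduction.
\end{lemma}
\begin{proof}
Let $Q_1x_1\cdots Q_nx_n\,\theta$ be a quantified Boolean formula, with $\theta$ in
CNF and without tautological clauses. We use variables $C,X_1,\dots,X_n,G$. Let
$\beta(y)$ set $C$ to $0$ and each universal $X_i$ to a dummy $y_i$. For a clause
$D$, let $\gamma_D$ set $C$ to $0$, the variables of $D$ to the bits that falsify
$D$, and every other $X_i$ to its own dummy. We forbid
\begin{enumerate}
\item[(i)] $[C{=}1,X_i{=}b]\,X_{i+1}{\ne}b$, for $i<n$ and $b\in\{0,1\}$;
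\item[(ii)] $[\beta](X_i{\ne}0\wedge X_i{\ne}1)$, for each existential $X_i$;
\item[(iii)] $[\gamma_D]\,G{\ne}0$, for each clause $D$;
\item[(iv)] $[\beta]\,G{=}0$.
\end{enumerate}
Suppose a unit $F$ over some range avoids these events. By (i) and
Fact~\ref{fact}(b), $X_1\prec\dots\prec X_n$. For Boolean $y$, let $x$ be the values
of the $X_i$ in $F(\beta(y))$. By (ii), $x$ is Boolean, and each existential $x_i$
depends only on earlier universal values. If $x$ falsified a clause, then
Fact~\ref{fact}(a) and (iii) would give $G=0$ in $F(\beta(y))$, contrary to (iv).
So $F$ provides a winning strategy.

Conversely, take a winning strategy and any $c\ge2$. Order the variables as
$C,X_1,\dots,X_n,G$, and round a value $v$ to $\min(v,1)$. If $C=1$, let $X_{i+1}$
copy $X_i$. Otherwise let each existential $X_i$ apply the strategy to the rounded
earlier values. Let $G$ be the truth value of $\theta$ on the rounded values, and
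set all remaining function values to $0$. This unit avoids (i)--(iv).
\end{proof}

\begin{theorem}\label{thm:w1}
$\Sat_{1,1}$ and $\Fin_{1,1}$ are $\PSPACE$-complete. Moreover, there is a
polynomial $p$ such that every linear formula $\varphi$ of width at most $1$ is
satisfiable either for all $c\ge2^{p(|\varphi|)}$ or for none of them.
\end{theorem}
\begin{proof}[Proof idea]
The vectors of values that the sums in $\varphi$ can take form a polytope for each
causal order. Once the closed worlds are fixed, we describe it by a recursion on
the tree of partial assignments, in the spirit of the traversal in \cite{DZBL}.
The tree has $c$ branches at each node. By symmetry, all but polynomially many
branches contribute the same convex set, and a Minkowski sum of copies of a convex
set is a multiple of it. Hence the polytope is generated by vectors of polynomials
in $c$ with coefficients of polynomial bit size. Satisfiability depends only on
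the signs of certain determinants in these polynomials, and the signs stabilize at
an exponential $c$. See Appendix~\ref{app:lin}.
\end{proof}

\subsection{The Counterfactual Level and Width Two}

Two open interventions suffice to express first-order logic. The construction
combines Ackermann's elimination of function symbols \cite{Ack} with the idea of
checking one prover against another \cite{FRS}.

Let $\Phi=\forall x_1\cdots\forall x_r\,\theta$, where $r\ge1$ and $\theta$ is a
Boolean combination of equations between terms over function symbols, possibly
nullary. List the subterms as $t_1,\dots,t_s$, with $t_i=x_i$ for $i\le r$. For
$a,b\in[c]^s$, say that $a$ \emph{clashes} with $b$ if one of the following holds:
\begin{itemize}
\item $\theta$ is false when each equation $t_i=t_j$ is read as $a_i=a_j$;
\item there are subterms $t_i=f(t_{i_1},\dots,t_{i_k})$ and
$t_j=f(t_{j_1},\dots,t_{j_k})$, possibly equal, with $a_{i_l}=b_{j_l}$ for all $l$
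and $a_i\ne b_j$.
\end{itemize}
A set $S\subseteq[c]^s$ is \emph{coherent} if its projection to the first $r$
coordinates is $[c]^r$ and no $a\in S$ clashes with any $b\in S$.

\begin{lemma}\label{lem:coh}
$\Phi$ has a model of size $c$ iff $[c]^s$ has a coherent subset.
\end{lemma}
\begin{proof}
In a model with universe $[c]$, the set $\{(t_1(x),\dots,t_s(x)):x\in[c]^r\}$ is
coherent. Conversely, let $S$ be coherent. For every $a\in S$ and every subterm
$t_i=f(t_{i_1},\dots,t_{i_k})$, put $f(a_{i_1},\dots,a_{i_k})=a_i$. As there are no
clashes, this defines partial functions, which we extend arbitrarily. By induction
on terms, $t_i$ takes the value $a_i$ at $(a_1,\dots,a_r)$ for each $a\in S$. Hence
$\theta$ holds on all of $[c]^r$.
\end{proof}

Take random variables $T=(T_1,\dots,T_s)$, put $X=(T_1,\dots,T_r)$, and let $a,b$
be tuples of dummies. The clash condition is a polynomial-size Boolean combination
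of equations $a_i=v$, where $v$ is an entry of $a$ or $b$. Replace each of these by
the atom $T_i{=}v$ and conjoin $T{=}a$. We obtain an $\cL_1$ event $E(a,b)$ that
holds iff $T=a$ and $a$ clashes with $b$.

\begin{theorem}\label{thm:w2}
For $w\ge2$, $\Sat_{1,w}$ is $\NEXP$-complete and $\Fin_{1,w}$ is $\RE$-complete.
Both lower bounds hold for a single equation $\sum_z\PP(\psi)=0$ of width $2$.
\end{theorem}
\begin{proof}
Consider the equation
\begin{equation}\label{eq:two}
\textstyle\sum_{a,b}\PP\bigl([X{=}a_{\le r}]\,E(a,b)\;\wedge\;[X{=}b_{\le r}]\,T{=}b\bigr)=0.
\end{equation}
A unit $F$ avoids the event in (\ref{eq:two}) for all $a,b$ iff
$\{F([X{=}x]):x\in[c]^r\}$ is coherent. A model of $\Phi$ gives such a unit by
$T_i:=t_i(X)$ for $i>r$. By Lemma~\ref{lem:coh}, (\ref{eq:two}) is therefore
satisfiable over $[c]$ iff $\Phi$ has a model of size $c$.

By Trakhtenbrot's theorem \cite{Tra,BGG}, it is $\RE$-complete whether a
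first-order sentence has a finite model, and one may require size at least $2$.
Skolemize the sentence and replace each relational atom $R(t)$ by $f_R(t)=e$, with
fresh symbols $f_R$ and $e$. This preserves the sizes $c\ge2$ of models and gives a
sentence of the form $\Phi$. So $\Fin_{1,2}$ is $\RE$-hard.

It is $\NEXP$-complete to decide, for a Boolean formula $B$, whether some Boolean
function $A$ makes $B(z,u_1,u_2,u_3,A(u_1),A(u_2),A(u_3))$ true for all bit strings
$z,u_1,u_2,u_3$ of the given lengths \cite{BFL}. Take constants $e_0,e_1$ and a
function symbol $f$ for $A$. Let $\Phi$ state that $e_0\ne e_1$ and that $B$ holds
whenever all entries of $z,u_1,u_2,u_3$ lie in $\{e_0,e_1\}$, where a term counts
as true if it equals $e_1$. For each $c\ge2$, this sentence has a model of size $c$
iff $A$ exists. This is a range-free reduction.

The upper bounds are special cases of those in Appendix~\ref{app:poly}.
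\end{proof}

The proof shows that every first-order spectrum, restricted to sizes $c\ge2$, is
the set of range sizes of one equation of width $2$. At width $1$, the set of range
sizes of a linear formula is finite or cofinite by Theorem~\ref{thm:w1}.

\subsection{An Unconditional Separation of All Three Levels}

\begin{theorem}\label{thm:pair}
Satisfiability of pair systems over some finite range is in $\NL$ for $\cL_1$,
$\PSPACE$-complete under logspace reductions for $\cL_2$, and undecidable for
$\cL_3$. Hence none of these three problems is logspace reducible to the one below
it.
\end{theorem}
\begin{proof}[Proof idea]
The first layer reduces to 2-SAT and connectivity. The second is covered by
Lemma~\ref{lem:qbf} and Theorem~\ref{thm:w1}. On the third, equations like
(\ref{eq:excl}) force many variables to share one binary mechanism, which encodes
the word problem for finite semigroups. See Appendix~\ref{app:pair}.
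\end{proof}

\section{The Complexity of Satisfiability for Polynomial Languages of Bounded Degree}
\label{sec:poly}

A product of two probabilities can take the place of the second world.

\begin{lemma}\label{lem:quadhard}
For $\cL_1$ formulas of degree $2$, satisfiability is $\NEXP$-hard by a range-free
reduction, and satisfiability over some finite range is $\RE$-hard.
\end{lemma}
\begin{proof}
With $\Phi$, $T$, $X$, and $E$ as above, and $r$-tuples of dummies $x,x'$, require
\[
\textstyle\sum_{a,b}\PP(E(a,b))\cdot\PP(T{=}b)=0
\qquad\text{and}\qquad\sum_{x'}\sum_x\PP(X{=}x)^2\le1.
\]
The equation says that the support of $T$ contains no clash. By Cauchy--Schwarz,
the inequality says that $X$ is uniform on $[c]^r$. So in any model the support of
$T$ is coherent. Conversely, given a model of $\Phi$, take $X$ uniform and
$T_i=t_i(X)$. Thus the formula is satisfiable over $[c]$ iff $\Phi$ has a model of
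size $c$. Both reductions from the proof of Theorem~\ref{thm:w2} now apply.
\end{proof}

For degree three, we use that a sphere constraint turns the quartic part of
$\|W-ww^{\mathsf T}\|^2$ into a constant. Trading a quartic for a cubic on a sphere
is familiar from Nesterov's $\mathsf{NP}$-hardness proof \cite{Nes}. See
\cite{Maj} for related work on $\exists\R$-hardness of tensor norms.

\begin{lemma}\label{lem:cubic}
Satisfiability of $\cL_1$ formulas of degree $3$ is $\succR$-hard by a range-free
reduction, even if only one equation is cubic.
\end{lemma}
\begin{proof}
Start from (\ref{eq:etr}). Let $w$ be a real vector and $W$ a real square matrix,
indexed by the strings $ib$ with $i\in\{0,1\}^N$ and $b\in\{0,1\}$. Write $j_l$ for
the index $C_l(j)0$, and $\|\cdot\|^2$ for the sum of squared entries. Consider
\begin{gather}
\|w\|^2=2^N,\qquad \|W\|^2-2\,w^{\mathsf T}Ww+4^N=0,\label{eq:rank}\\
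\sum_i(W_{i0,i0}+W_{i1,i1}-1)^2+\sum_j\Bigl((w_{j_0}-1)^2+(w_{j_1}+w_{j_2}-w_{j_3})^2
+(W_{j_4,j_5}-8w_{j_6})^2\Bigr)=0.\label{eq:sos}
\end{gather}
Given the first equation of (\ref{eq:rank}), the second says
$\|W-ww^{\mathsf T}\|^2=0$. Then (\ref{eq:sos}) says that $w_{i0}^2+w_{i1}^2=1$ for
all $i$ and that $x_i=w_{i0}/8$ solves (\ref{eq:etr}). In particular,
$|x_i|\le\frac18$. Conversely, a solution of (\ref{eq:etr}) gives a solution
$w_{i0}=8x_i$, $w_{i1}=\sqrt{1-w_{i0}^2}$, $W=ww^{\mathsf T}$ with all entries in
$[-1,1]$.

Let $L=2N+3$. Give $w_p$ the address $0p0^{N+1}$ and $W_{p,q}$ the address $1pq$ in
$\{0,1\}^L$. With random variables $Z=(Z_1,\dots,Z_L)$ and $S$, replace the unknown
at address $e$ by the linear term
\[
2^L\bigl(\PP(Z{=}e\wedge S{=}1)-\PP(Z{=}e\wedge S{=}0)\bigr).
\]
For every $c\ge2$, these terms can jointly take any values in $[-1,1]$: let $Z$ be
uniform on $\{0,1\}^L$ and choose the bias of $S$ given $Z$.

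It remains to express the sums. Add $O$ and $I$ as in Sec.~\ref{sec:lin}. For a sum
over bit strings $z$, conjoin $\bit(z)$ to every primitive of the summand,
including the primitives $\PP(\top)$ that represent numbers. The summand is
unchanged for Boolean $z$ and vanishes otherwise. For the sum over $j$, use one
dummy for each input bit and each gate of $C_0,\dots,C_6$. Conjoin also the event,
written with the atoms $I{=}z_l$, that all gates are evaluated correctly. Each $j$
has exactly one correct extension, and the dummies of the output gates supply the
addresses. None of these steps raises the degree.

The integer factors are inessential. Up to sign they are powers of two, and can be
removed by $2\PP(\delta)=\sum_z\PP(\delta\wedge\bit(z))$ with a fresh dummy $z$.
\end{proof}

\begin{theorem}\label{thm:poly}
For every $w$, $\Sat_{2,w}$ is $\NEXP$-complete, $\Sat_{d,w}$ is $\succR$-complete
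for $d\ge3$, and $\Fin_{d,w}$ is $\RE$-complete for $d\ge2$.
\end{theorem}
\begin{proof}[Proof idea]
Lemmas~\ref{lem:quadhard} and~\ref{lem:cubic} give the lower bounds. Expanding the
sums creates exponentially many unknowns, but leaves the number of inequalities
polynomial. Systems of few quadratic equations can be sampled efficiently
\cite{GP}. The obstacle is that exponentially many probabilities must also be
nonnegative. After guessing a minimal support, these conditions hold on a whole
connected component of the solution set, so they can be checked afterwards. See
Appendix~\ref{app:poly}.
\end{proof}

\section{Discussion}

The classification shows what causes the jump beyond $\PSPACE$. It occurs when one
summand can consult the model at two independently varying places, either through
two open interventions or through a product of two probabilities. Without this
ability, counterfactuals cost no more than interventions and the range has no
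effect on the complexity. With it, the formulas valid over all finite ranges are
not recursively enumerable, so they have no sound and complete effective proof
system.

Some limits should be noted. For the full linear languages, the separation of the
first two layers still amounts to $\NPPP\ne\PSPACE$. Our unconditional separation
of these two layers concerns pair systems and logspace reductions. For a fixed
range, the separation of the upper two layers still amounts to $\PSPACE\ne\NEXP$.
Finally, the convention of a common range matters for $\Fin$. If dummies ranged
over several sets of independent unknown sizes, sums of $\PP(\top)$ would already
express arbitrary Diophantine equations in these sizes.

\begin{thebibliography}{99}\small
\bibitem{Ack} W.~Ackermann. \emph{Solvable Cases of the Decision Problem}.
North-Holland, 1954.
\bibitem{BFL} L.~Babai, L.~Fortnow, C.~Lund. Non-deterministic exponential time has
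two-prover interactive protocols. \emph{Comput.\ Complexity} 1, 1991.
\bibitem{BCII} E.~Bareinboim, J.~Correa, D.~Ibeling, T.~Icard. On Pearl's hierarchy
and the foundations of causal inference. In \emph{Probabilistic and Causal
Inference: The Works of Judea Pearl}, ACM, 2022.
\bibitem{BPR} S.~Basu, R.~Pollack, M.-F.~Roy. \emph{Algorithms in Real Algebraic
Geometry}, 2nd ed. Springer, 2006.
\bibitem{BDLZ24} M.~Bl\"aser, J.~D\"orfler, M.~Li\'skiewicz, B.~van der Zander. The
existential theory of the reals with summation operators. \emph{ISAAC}, 2024.
arXiv:2405.04697.
\bibitem{BDLZ25} M.~Bl\"aser, J.~D\"orfler, M.~Li\'skiewicz, B.~van der Zander.
Probabilistic and causal satisfiability: constraining the model. \emph{ICALP}, 2025.
\bibitem{BGG} E.~B\"orger, E.~Gr\"adel, Y.~Gurevich. \emph{The Classical Decision
Problem}. Springer, 1997.
\bibitem{DZBL} J.~D\"orfler, B.~van der Zander, M.~Bl\"aser, M.~Li\'skiewicz. From
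probability to counterfactuals: the increasing complexity of satisfiability in
Pearl's causal hierarchy. \emph{ICLR}, 2025. arXiv:2405.07373.
\bibitem{FHM} R.~Fagin, J.~Halpern, N.~Megiddo. A logic for reasoning about
probabilities. \emph{Inform.\ Comput.} 87, 1990.
\bibitem{FRS} L.~Fortnow, J.~Rompel, M.~Sipser. On the power of multi-prover
interactive protocols. \emph{Theoret.\ Comput.\ Sci.} 134, 1994.
\bibitem{GGW} R.~Ganian, M.~Gr\"undel, S.~Wietheger. Gateways to tractability for
satisfiability in Pearl's causal hierarchy. arXiv:2511.08091, 2025.
\bibitem{GP} D.~Grigoriev, D.~Pasechnik. Polynomial-time computing over quadratic
maps I: sampling in real algebraic sets. \emph{Comput.\ Complexity} 14, 2005.
\bibitem{Gur} Y.~Gurevich. The word problem for certain classes of semigroups.
\emph{Algebra i Logika} 5, 1966.
\bibitem{IIM} D.~Ibeling, T.~Icard, M.~Moss\'e. On probabilistic and causal
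reasoning with summation operators. arXiv:2405.03069, 2024.
\bibitem{Li} C.~T.~Li. Undecidability of network coding, conditional information
inequalities, and conditional independence implication. \emph{IEEE Trans.\ Inform.\
Theory} 69, 2023.
\bibitem{LGM} M.~Littman, J.~Goldsmith, M.~Mundhenk. The computational complexity
of probabilistic planning. \emph{J.\ Artif.\ Intell.\ Res.} 9, 1998.
\bibitem{Maj} A.~Majumdar. Tensor spectral threshold is $\exists\R$-hard.
arXiv:2605.00917, 2026.
\bibitem{MII} M.~Moss\'e, D.~Ibeling, T.~Icard. Is causal reasoning harder than
probabilistic reasoning? \emph{Rev.\ Symb.\ Logic} 17, 2024.
\bibitem{Nes} Y.~Nesterov. Random walk in a simplex and quadratic optimization over
convex polytopes. CORE Discussion Paper, 2003.
\bibitem{Pearl} J.~Pearl. \emph{Causality}, 2nd ed. Cambridge University Press, 2009.
\bibitem{RR} T.~Richardson, J.~Robins. Single world intervention graphs (SWIGs).
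Working paper, University of Washington, 2013.
\bibitem{Tra} B.~Trakhtenbrot. The impossibility of an algorithm for the
decidability problem on finite classes. \emph{Dokl.\ Akad.\ Nauk SSSR} 70, 1950.
\bibitem{Vav} S.~Vavasis. Quadratic programming is in NP. \emph{Inform.\ Process.\
Lett.} 36, 1990.
\bibitem{ZBL} B.~van der Zander, M.~Bl\"aser, M.~Li\'skiewicz. The hardness of
reasoning about probabilities and causality. \emph{IJCAI}, 2023. arXiv:2305.09508.
\end{thebibliography}

\appendix
\section{Technical Details and Proofs}\label{app}

\subsection{Proofs of Theorems~\ref{thm:w0} and~\ref{thm:w1}}\label{app:lin}

The lower bounds are Lemmas~\ref{lem:nppp} and~\ref{lem:qbf}. For the upper bounds,
let $\varphi$ be linear and of width at most $1$, with $n$ random variables. We may
rename its constants to $0,\dots,k_0-1$. This does not affect satisfiability at any
$c$ admissible for the original formula, and we consider only such $c$.

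Distributing summation over addition turns each term into an integer combination
of the quantities
\[
\textstyle s_j=\sum_{z\in[c]^{r_j}}\PP(\psi_j(z)),\qquad j=1,\dots,m.
\]
Here $m$, $r=\max_j r_j$, and the bit sizes of the coefficients are polynomial in
$|\varphi|$. For a unit $F$, let $v_j(F)$ be the number of $z$ for which $F$
satisfies $\psi_j(z)$. Fix a causal order $X_1\prec\dots\prec X_n$. The vectors $s$
attained by models with this order are exactly the points of
\[
Q_c=\conv\{v(F):F\text{ a unit over }[c]\}\subseteq\R^m.
\]

\paragraph{Fixing the closed worlds.}
Let $\cC$ be the set of closed interventions in $\varphi$, including the empty one.
A \emph{table} $\tau$ assigns to each $\alpha\in\cC$ a vector
$\tau(\alpha)\in[c]^n$ that agrees with $\alpha$. It \emph{prescribes} the values
$F_i(\tau(\alpha)_{<i})=\tau(\alpha)_i$ for all $\alpha\in\cC$ and all $X_i$ not set
by $\alpha$. We require that these prescriptions do not contradict each other. A
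unit obeys them iff $F(\alpha)=\tau(\alpha)$ for all $\alpha\in\cC$. Every unit
obeys exactly one table, and every table is obeyed by some unit.

An \emph{$h$-permutation} is a permutation of $[c]$ that fixes all values below
$h$. For a $k_0$-permutation $\pi$, the unit $F^\pi_i(x)=\pi F_i(\pi^{-1}x)$
satisfies $\psi_j(\pi z)$ iff $F$ satisfies $\psi_j(z)$. So $v(F^\pi)=v(F)$, and
$F^\pi$ obeys $\pi\tau$ if $F$ obeys $\tau$. It therefore suffices to consider
\emph{normal} tables, those with all entries below $k=k_0+n|\cC|$:
\begin{equation}\label{eq:tables}
\textstyle Q_c=\conv\bigcup_{\tau\text{ normal}}Q_c^\tau,\qquad
Q_c^\tau=\conv\{v(F):F\text{ obeys }\tau\}.
\end{equation}

\paragraph{A recursion for $Q_c^\tau$.}
Fix a normal table $\tau$. Let $\beta_j$ be the open intervention of $\psi_j$, or
the empty intervention if there is none. For $x,a\in[c]^n$, let $N_j(x,a)$ count the
$z\in[c]^{r_j}$ such that
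\begin{enumerate}
\item[(N1)] $x$ agrees with $\beta_j(z)$, and $x_i=a_i$ for all $X_i$ not set by
$\beta_j$;
\item[(N2)] $\psi_j(z)$ is true when its open intervention is given the outcome $x$
and each $\alpha\in\cC$ the outcome $\tau(\alpha)$.
\end{enumerate}
Let $F$ obey $\tau$, and put $a^F(x)=(F_i(x_{<i}))_{i\le n}$. For each $z$, the pair
$(x,a^F(x))$ satisfies (N1) for exactly one $x$, namely $F(\beta_j(z))$. Hence
\begin{equation}\label{eq:paths}
\textstyle v(F)=\sum_{x\in[c]^n}N(x,a^F(x)).
\end{equation}
This is the step that needs width at most $1$.

For $x\in[c]^i$ with $i<n$, let $A(x)$ consist of the prescribed value of
$F_{i+1}(x)$ if there is one, and let $A(x)=[c]$ otherwise. For $x,a\in[c]^i$ define
$Q(x,a)=\{N(x,a)\}$ if $i=n$, and otherwise
\begin{equation}\label{eq:rec}
Q(x,a)=\conv\bigcup_{e\in A(x)}\ \sum_{b\in[c]}Q(xb,ae),
\end{equation}
where sets are added in the sense of Minkowski. A unit obeying $\tau$ is a free
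choice of one element of $A(x)$ for each prefix $x$, and the choices below
different children $xb$ are unrelated. Convex hulls commute with Minkowski sums. So,
by downward induction, $Q(x,a)$ is the convex hull of the possible contributions to
(\ref{eq:paths}) of the extensions of $x$, given the choices $a$ at the proper
prefixes of $x$. For the empty string $\epsilon$, we get
$Q(\epsilon,\epsilon)=Q_c^\tau$.

\paragraph{Compressing the recursion.}
Define weights $\mu_h(b)=1$ for $b<\min(h,c)$ and $\mu_h(h)=c-h$ if $c>h$. All other
weights are $0$, and terms of weight $0$ are omitted below. If $f(b)$ is the same
for all $b\in[c]$ with $b\ge h$, then
\begin{equation}\label{eq:mu}
\textstyle\sum_{b\in[c]}f(b)=\sum_{b\le h}\mu_h(b)f(b).
\end{equation}
This holds for numbers. It also holds for convex sets, because the sum of $l$ copies
of a convex set $K$ is $lK$.

\begin{lemma}\label{lem:compress}
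Let $i<n$ and $h=k+2i$, and let $x,a\in[c]^i$ have all entries below $h$. Then
\[
Q(x,a)=\conv\bigcup_{e\in A(x),\ e\le h}\ \sum_{b\le h+1}\mu_{h+1}(b)\,Q(xb,ae).
\]
\end{lemma}
\begin{proof}
A $k$-permutation $\pi$ fixes all constants and all entries of $\tau$. Thus
$N(\pi x',\pi a')=N(x',a')$ and $A(\pi x')=\pi A(x')$ for all arguments. Downward
induction in (\ref{eq:rec}) gives $Q(\pi x',\pi a')=Q(x',a')$.

Suppose $e\in A(x)$ and $e>h$. Then $A(x)=[c]$, so $h\in A(x)$. The transposition of
$e$ and $h$ fixes $x$ and $a$, and it shows that $e$ and $h$ give the same Minkowski
sum in (\ref{eq:rec}). We may thus assume $e\le h$. Then every transposition of two
values $b,b'\ge h+1$ fixes $x$, $a$, and $e$, so $Q(xb,ae)=Q(xb',ae)$. Now apply
(\ref{eq:mu}).
\end{proof}

The arguments on the right have entries below $h+2$, so the lemma applies to them in
turn. This yields a nondeterministic procedure $\mathrm{Gen}(x,a)$. At depth $n$ it
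returns $N(x,a)$. At depth $i<n$, with $h=k+2i$, it guesses $e\in A(x)$ with
$e\le h$ and returns
\[
\textstyle\sum_{b\le h+1}\mu_{h+1}(b)\,\mathrm{Gen}(xb,ae).
\]
Let $V_c$ be the set of possible outputs of $\mathrm{Gen}(\epsilon,\epsilon)$ over
all normal tables. By Lemma~\ref{lem:compress} and induction, the outputs of
$\mathrm{Gen}(x,a)$ have convex hull $Q(x,a)$. With (\ref{eq:tables}) this gives
$Q_c=\conv V_c$.

\paragraph{The algorithms for a given range.}
As in \cite{FHM,DZBL}, we pass to a small support. By Carath\'eodory's theorem,
$\varphi$ is satisfiable over $[c]$ iff one can choose an order, vectors
$v^0,\dots,v^m\in V_c$, and truth values for the inequalities of $\varphi$ that make
$\varphi$ true, such that the following holds:
\begin{quote}
$(*)$ Some convex combination $s=\sum_l\lambda_lv^l$ gives the inequalities these
truth values.
\end{quote}
Condition $(*)$ is a system of weak and strict linear inequalities in $\lambda$, and
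can be tested in polynomial time.

The procedure $\mathrm{Gen}$ has recursion depth $n$, handles integers bounded by
$c^{n+r}$, and can compute $N$ by running through all $z$. It needs space polynomial
in $|\varphi|+\log c$. By Savitch's theorem, $\Sat_{1,1}\in\PSPACE$.

At width $0$, the vector $v(F)$ depends only on the table $\tau$ of $F$, so
$Q_c^\tau$ is a single point. Its $j$th coordinate counts the $z$ for which
$\psi_j(z)$ is true under $\tau$, which is a $\#\mathsf P$ function of
$(\varphi,\tau,j,c)$. We guess the order, the truth values, and $m+1$ normal tables,
compute their vectors with the oracle, and test $(*)$. Thus
$\Sat_{1,0}\in\mathsf{NP}^{\#\mathsf P}=\NPPP$.

\paragraph{Dependence on the range.}
Put $g=k+2n$ and $c_0=g+r$, and assume $c\ge c_0$. At a leaf of $\mathrm{Gen}$, the
entries of $x$ and $a$ are below $g$. So the indicator $\chi_j(z)$ of (N1) and (N2)
is invariant under $g$-permutations. Applying (\ref{eq:mu}) to $z_1,z_2,\dots$ in
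turn gives
\[
N_j(x,a)=\sum_{z:\ z_l\le g+l-1\text{ for all }l}\chi_j(z)\prod_{l=1}^{r_j}\mu_{g+l-1}(z_l).
\]
For $c\ge c_0$, the normal tables, the guesses available to $\mathrm{Gen}$, and the
values $\chi_j(z)$ in this sum do not depend on $c$. Each weight is $1$ or $c-h$ with
$h<c_0$. Consequently there is one finite set $V\subseteq\mathbb Z[t]^m$ with
$V_c=\{v(c):v\in V\}$ for all $c\ge c_0$.

Let the \emph{norm} of a polynomial be the sum of the absolute values of its
coefficients. It is subadditive and submultiplicative. Each coordinate of a vector
in $V$ is a sum of at most $c_0^{n+r}$ products of at most $n+r$ factors $t-h$. Its
norm is therefore at most $c_0^{2(n+r)}$.

Now fix an order, vectors $v^0,\dots,v^m\in V$, and truth values. In $(*)$, replace
each strict inequality $\ell(s)>0$ by $\ell(s)\ge\eta$, and add $0\le\eta\le1$. This
describes a bounded polyhedron $\{y:M(c)y\ge u\}$ in the $m+2$ unknowns
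$y=(\lambda,\eta)$. Condition $(*)$ holds iff it has a vertex with $\eta>0$.

Every vertex is a point $y_J=M_J^{-1}u_J$ for a set $J$ of $m+2$ rows with
$\det M_J\ne0$. For every row $l$,
\[
\det\begin{pmatrix}M_J&u_J\\M_l&u_l\end{pmatrix}=\det(M_J)\,(u_l-M_ly_J).
\]
Since $\eta\ge0$ is one of the rows, the signs of the minors of $(M(c)\mid u)$
determine whether $y_J$ exists, is feasible, and has $\eta>0$. So they determine
whether $(*)$ holds.

Each minor is a determinant of order at most $m+3$ whose entries are integer
polynomials in $c$ of norm $2^{\mathrm{poly}(|\varphi|)}$. Its norm is thus at most
some $H=2^{\mathrm{poly}(|\varphi|)}$ that does not depend on our choices. By
Cauchy's root bound, it has constant sign, possibly zero, for $c>H+1$. Choose $p$
such that $2^{p(|\varphi|)}$ exceeds $H+1$, $c_0$, and all original constants. For
each choice, the truth of $(*)$ is constant on $c\ge2^{p(|\varphi|)}$. Hence so is
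the satisfiability of $\varphi$.

To decide $\Fin_{1,0}$ or $\Fin_{1,1}$, guess an admissible $c\le2^{p(|\varphi|)}$
in binary and run the corresponding algorithm for a given range. This completes both
proofs.\qed

\begin{remark}
In (\ref{eq:paths}), $a^F(x)_i$ is the value that $X_i$ takes when its own
assignment is deleted from $\beta_j(z)$, by Fact~\ref{fact}(b). Condition (N2) may
read these values from $a$ without any change to the proof. So
Theorem~\ref{thm:w1} also covers events that mention the natural values of the
treatments, as in single world intervention graphs \cite{RR}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:pair}}\label{app:pair}

\paragraph{The probabilistic level.}
By Fact~\ref{fact}(c), we look for one assignment that avoids all forbidden events.
A literal with a dummy that occurs nowhere else in its event can always be made true
by the choice of that dummy, so we delete it. If an event becomes empty, we reject.
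An event without dummies now gives a clause with at most two literals. The remaining
events give the following constraints:
\[
X{=}z\wedge Y{=}z:\ \ X\ne Y;\qquad X{=}z\wedge Y{\ne}z:\ \ X=Y;\qquad
X{\ne}z\wedge Y{\ne}z:\ \ X\ne Y\text{ and }c=2.
\]
If $c=2$ is admissible, satisfiability over $[2]$ is an instance of 2-SAT.

For $c\ge3$ the third kind must be absent. Introduce a proposition for $X{=}a$, for
each variable $X$ and each constant $a$ of the system. Keep the clauses above and
add clauses saying that each variable equals at most one constant. For each
constraint $X=Y$ and each $a$, require $X{=}a\leftrightarrow Y{=}a$. For each
constraint $X\ne Y$ and each $a$, require $\neg(X{=}a\wedge Y{=}a)$.

The system is satisfiable for some $c\ge3$ iff this 2-CNF is satisfiable and no
constraint $X\ne Y$ lies within a connected component of the equality constraints.
Necessity is clear. For sufficiency, give distinct new values to the components that
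received no constant. Both tests are in $\NL$, since $\NL$ is closed under
complement.

\paragraph{The interventional level.}
This is Lemma~\ref{lem:qbf} together with Theorem~\ref{thm:w1}.

\paragraph{The counterfactual level.}
By Gurevich's theorem \cite{Gur}, the following is undecidable: given nonempty words
$u_0,v_0,\dots,u_q,v_q$, is there a finite semigroup and an interpretation of the
letters in which $u_i=v_i$ for $i\ge1$ and $u_0\ne v_0$?

Bracket the words to obtain terms. Add the terms $\rho=(\xi_1\xi_2)\xi_3$ and
$\rho'=\xi_1(\xi_2\xi_3)$ in three new letters. Take a variable $T_t$ for every
subterm $t$, and three more variables $A,B,M$. Let $\gamma_t$ set every variable $V$
other than $T_t$ to its own dummy $z_V$. With further dummies $y,z_1,z_2,z_3$, forbid
\begin{enumerate}
\item[(i)] $[\gamma_t]\,T_t{=}y\ \wedge\ [A{=}z_{T_s},B{=}z_{T_{s'}}]\,M{\ne}y$, for
each product $t=ss'$;
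\item[(ii)] $[T_{\xi_1}{=}z_1,T_{\xi_2}{=}z_2,T_{\xi_3}{=}z_3]\,(T_\rho{=}y\wedge T_{\rho'}{\ne}y)$;
\item[(iii)] $T_{u_i}{=}y\wedge T_{v_i}{\ne}y$ for $i\ge1$, and
$T_{u_0}{=}y\wedge T_{v_0}{=}y$.
\end{enumerate}
Suppose a unit over $[c]$ avoids these events. Let $a\circ b$ be the value of $M$
under $[A{=}a,B{=}b]$. By (i) and Fact~\ref{fact}(a), $T_{ss'}=T_s\circ T_{s'}$ under
every intervention that does not set $T_{ss'}$. So (ii) makes $\circ$ associative.
Interpret each letter by the value of its variable under the empty intervention.
Then (iii) gives the required equations and the inequation.

Conversely, a semigroup $([c],\circ)$ as required has $c\ge2$. Order the $T_t$ by
term size and put $A,B$ before $M$. Give the variables of the original letters their
interpreted values, put $T_{ss'}:=T_s\circ T_{s'}$ and $M:=A\circ B$, and set the
remaining variables to $0$. This unit avoids (i)--(iii).

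The final claim of the theorem follows because $\NL\subsetneq\PSPACE$, by Savitch's
theorem and the space hierarchy theorem, and because problems in $\PSPACE$ are
decidable.\qed

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

It remains to prove the upper bounds. Let $\varphi$ have any degree and width, and
let $c$ be given. Expanding all sums produces at most
$K=2^{\mathrm{poly}(|\varphi|,\log c)}$ primitives without dummies. In a model, their
vector of probabilities is a convex combination of the $0/1$ vectors of units with a
common order. By Carath\'eodory's theorem, $N\le K+1$ units suffice.

In exponential time we guess the order, the function tables of these units, and
truth values for the $m\le|\varphi|$ inequalities that make $\varphi$ true. Each
primitive becomes a sum of some of the weights $\lambda_1,\dots,\lambda_N$ of the
units. We are left with a system
\begin{equation}\label{eq:sys}
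\textstyle\lambda\ge0,\qquad\sum_i\lambda_i=1,\qquad
q_j(\lambda)\mathrel{\triangleright_j}0\quad(j=1,\dots,m),
\end{equation}
where each $\triangleright_j$ is $\ge$ or $>$, and the $q_j$ are arithmetic
expressions of exponential size. A real RAM can guess $\lambda$ and check
(\ref{eq:sys}). So $\Sat_{d,w}\in\succR$, as was known for fixed ranges
\cite{DZBL,IIM}. In particular this problem is decidable, and trying all $c$ shows
$\Fin_{d,w}\in\RE$.

Now let $\varphi$ have degree at most $2$. The $q_j$ can then be written out in
exponential time as integer polynomials of degree at most $2$. We use the theorem of
Grigoriev and Pasechnik \cite[Theorem~1.2]{GP}, with a sum of squares as the outer
polynomial:
\begin{quote}
Given $\kappa$ integer polynomials of degree at most $2$ in $\nu$ variables, one can
compute, with $(2\nu)^{O(\kappa)}$ arithmetic operations, real univariate
representations of a set of common real zeros that meets every connected component
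of the zero set. Their degrees are at most $(2\nu)^{O(\kappa)}$. All bit sizes are at
most $(2\nu)^{O(\kappa)}$ times the bit size of the input.
\end{quote}
The signs of the coordinates of a point in such a representation can be found in
time polynomial in its size \cite[Ch.~10]{BPR}.

We handle the constraints $\lambda\ge0$ by passing to a minimal face of the simplex,
an idea that also underlies the proof that quadratic programming is in $\mathsf{NP}$
\cite{Vav}. Guess $J\subseteq\{1,\dots,N\}$ and put $\lambda_i=0$ for $i\notin J$.
With new real variables $\sigma_j,\sigma'_j$, let $Z_J$ be the set of real solutions
of
\[
\textstyle\sum_{i\in J}\lambda_i=1,\qquad q_j(\lambda)=\sigma_j^2\ \text{ for all }j,
\qquad\sigma_j\sigma'_j=1\ \text{ if $\triangleright_j$ is strict}.
\]
These are at most $2m+1$ equations of degree at most $2$ in at most $N+2m$ variables.
Compute sample points of $Z_J$, and accept if one of them has $\lambda\ge0$. Since
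$m$ is polynomial and $N$ is exponential, $(N+2m)^{O(m)}$ is still singly
exponential, and so is the total time.

An accepted point solves (\ref{eq:sys}). Conversely, suppose (\ref{eq:sys}) is
solvable, and let $J$ be the support of a solution with as few nonzero weights as
possible. By minimality,
\[
Z_J\cap\{\lambda_i\ge0\text{ for all }i\in J\}=Z_J\cap\{\lambda_i>0\text{ for all }i\in J\}.
\]
This set is nonempty. The left side shows that it is closed in $Z_J$, and the right
side that it is open in $Z_J$. It therefore contains a whole connected component of
$Z_J$, and hence a sample point. So the algorithm accepts for this $J$, and
$\Sat_{2,w}\in\NEXP$.\qed

\end{document}
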